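# Analysis of Local Minima in Feedforward Neural Networks Using a Maximum Principle on the Affine Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the activation functions for which a wide hidden layer removes the spurious local minima of the training error. The networks have one hidden layer with $N$ nodes and are trained on $K$ samples. The activation $\sigma$ is real-analytic, and one of its derivatives is integrable and not zero. We call $\sigma$ *harmonic* if $q\sigma''+p\sigma'+\lambda\sigma+\mu=0$ for constants $\lambda,\mu$ and polynomials $q>0$ and $p$ of degrees at most two and one. Consider a scalar output, the squared error, and inputs in general position. If $\sigma$ is harmonic then, for all labels, every local minimum at which at least $K$ nodes have nonzero input weights has zero error. If $\sigma$ is not harmonic, this fails at every width $N\ge K$ on an open set of training sets. The error function and the arctangent are harmonic. The logistic function, tanh, softplus, SiLU and GELU are not. For the error function we drop the condition on the weights and halve the width: in every input dimension, if $K\le 2N+1$, then for almost every training set *every* local minimum has zero error. With a single input the exact condition is $K\le 2N+2$. All results concern minima at finite weights.

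## 1 Introduction

Pati and Krishnaprasad [15] observed that the hidden nodes of a feedforward network are translates and dilates of one function. They used this structure to place the nodes on an affine frame, so that only a convex problem is left to training. Of the three problems they list for a theory of such networks, their method is aimed at the first two. The third is to explain why backpropagation, which also moves the translations and dilations, is so seldom harmed by local minima.

The classical explanation is that a network with as many hidden nodes as samples has no spurious local minima [17, 22]. This is now known to be false for the logistic sigmoid, however wide the network [5, 16]. We show here that the explanation is correct for certain other sigmoids, and that the translation-dilation structure decides which ones. The deciding property is whether the wavelet transform of the residual, taken with the activation as analyzing function, satisfies an elliptic or parabolic equation on the affine group.

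Section 2 fixes the setting and reviews earlier work. In Section 3 we introduce this transform and the class of harmonic activations. The harmonic sigmoids turn out to be the primitives of the Gaussian and Pearson type IV densities.

Section 4 contains the classification, for analytic activations having a nonzero integrable derivative. If the activation is harmonic, the inputs are in general position and there are $m$ outputs, then a local minimum with more than $m(K-1)$ nonconstant nodes is global, for every differentiable convex loss (Theorem 4.2). For any other activation, no number of nonconstant nodes suffices (Theorem 4.3). We also prove an open mapping theorem which applies to a wide layer of a deep network (Theorem 4.1).

Section 5 treats the error function, with scalar output and squared error. For almost every training set and $N\ge (K-1)/2$, all local minima have zero error (Theorem 5.1). No nondegeneracy is assumed of the minimum, and the network and the cost are the standard ones. Theorem 5.2 gives the exact threshold for a single input. Two technical arguments are placed in the Appendix.

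## 2 Training and Local Minima

### 2.1 Feedforward Networks and the Cost Functional

Let $\Theta=\{(x^i,y^i)\}_{i=1}^K\subset\mathbb R^d\times\mathbb R^m$ be a training set. The inputs are in *general position* if any $d+1$ or fewer of them are affinely independent. For $d=1$ this means that they are distinct. Write $\tilde x=(x,1)$, and let $\theta=(w,b)\in\mathbb R^{d+1}$ be the input weights and bias of a node. The outputs of the network are

$$O^i=c_0+\sum_{j=1}^N c_j\,\sigma(\theta_j\cdot\tilde x^i),\qquad c_j\in\mathbb R^m .$$

We collect all weights in a vector $P$ and the outputs in $O(P)\in\mathbb R^{K\times m}$. The cost is $E(P)=\ell(O(P))$. Unless another loss $\ell$ is named, it is the squared error $\sum_i|y^i-O^i|^2$.

A *local minimum* is a point $P$ with $E\ge E(P)$ on a neighborhood of $P$. It need not be strict. It is *spurious* if it is not global. A node is *nonconstant* if $w\ne0$, and *separating* if the numbers $w\cdot x^i$ are distinct.

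**Standing assumption.** The function $\sigma$ is real-analytic on $\mathbb R$, and for some $k\ge0$ the derivative $\sigma^{(k)}$ is integrable and not identically zero.

A finite difference of such a $\sigma$ is integrable with mean zero, so its translates can be grouped into wavelets as in [15]. In particular $\sigma$ is not a polynomial.

### 2.2 Earlier Work

Put $s(\theta)=(\sigma(\theta\cdot\tilde x^i))_{i=1}^K$ and $\mathbf 1=(1,\dots,1)$, and let

$$V(P)=\operatorname{span}\{\mathbf 1,s(\theta_1),\dots,s(\theta_N)\}\subset\mathbb R^K .$$

If $V(P)=\mathbb R^K$, the output weights alone can produce any change of the outputs, so $P$ is not a spurious minimum. For distinct inputs and $N\ge K$ this holds at almost every $P$, and the arguments of Poston et al. [17] and of Yu and Chen [22] rest on that fact. However, a local minimum may lie in the exceptional set, and a perturbation that restores the rank may raise the cost.

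Fukumizu and Amari [7] showed that duplicating a node of a smaller network can produce such minima, depending on the definiteness of a certain matrix; see also [6]. Petzka and Sminchisescu [16] obtained arbitrarily wide logistic examples in this way. Ding, Li and Sun [5] gave logistic examples with one input for a set of labels of positive measure, and examples for nearly all smooth activations on a null set of labels. They left open whether some combination of hypotheses, such as a random perturbation of the data, excludes spurious minima.

The positive results known to us have weaker conclusions or concern other models. They exclude spurious valleys or basins [10, 21], or treat nondegenerate critical points [12], quadratic activations [18], or differentiable minima of randomly perturbed piecewise linear networks [19].

The closest work in method is that of Panigrahy, Sachdeva and Zhang [14]. They apply Earnshaw's theorem on harmonic potentials to a population loss with Gaussian inputs, a teacher network and specially constructed activations. Maximum principles in position and scale are also familiar from the study of zero crossings [3, 23]. Openness of the map from weights to outputs was used to study local minima in [13].

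## 3 The Wavelet Transform of the Residual

### 3.1 Elementary Properties

For $e\in\mathbb R^K$ define

$$W_e(\theta)=\langle e,s(\theta)\rangle=\sum_i e_i\,\sigma(w\cdot x^i+b).$$

For $d=1$ this is, up to normalization, the continuous affine transform of the measure $\sum e_i\delta_{x^i}$. Let $m=1$ and let $e=y-O(P)$ be the residual. Then $P$ is a critical point exactly when

$$\langle e,\mathbf 1\rangle=0,\qquad W_e(\theta_j)=0,\qquad c_j\nabla W_e(\theta_j)=0\quad(1\le j\le N). \tag{1}$$

If $\Delta=O(P')-O(P)$, then

$$E(P')-E(P)=|\Delta|^2-2\langle e,\Delta\rangle. \tag{2}$$

**Lemma 3.1** *Let $e\neq0$.*

*(a) If $t_1,\dots,t_K$ are distinct, then $b\mapsto\sum e_i\sigma(t_i+b)$ is not constant.*

*(b) If the inputs are in general position and $w\ne0$, then $b\mapsto (W_e,\nabla_wW_e)(w,b)$ is not identically zero.*

*Proof.* (a) Otherwise $\sum e_i\sigma^{(k)}(t_i+b)$ is constant and integrable, hence zero. The Fourier transform of $\sigma^{(k)}$ is nonzero on some interval, so $\sum e_i\exp(\sqrt{-1}\,\omega t_i)$ vanishes for $\omega$ in that interval. This forces $e=0$.

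(b) Group the indices into blocks $B$ according to the value of $w\cdot x^i$. If the function vanished, (a) would give $\sum_B e_i=0$ and $\sum_B e_ix^i=0$ for each block. The points of a block lie in a hyperplane, so there are at most $d$ of them and they are affinely independent. Hence $e=0$. ∎

### 3.2 Harmonic Activation Functions

**Definition 3.1** *The activation $\sigma$ is* harmonic *if*

$$q(t)\sigma''(t)+p(t)\sigma'(t)+\lambda\sigma(t)+\mu=0\qquad(t\in\mathbb R) \tag{3}$$

*for real constants $\lambda,\mu$ and real polynomials $q,p$ with $\deg q\le2$, $\deg p\le1$ and $q>0$ on $\mathbb R$.*

**Lemma 3.2** *If (3) holds with $q\ge0$ and $q\not\equiv0$, then $q>0$.*

*Proof.* Otherwise, after a shift and a normalization, $q=t^2$ and $p=p_1t+p_0$. The Taylor coefficients of $\sigma$ then satisfy

$$(k(k-1)+p_1k+\lambda)a_k+p_0(k+1)a_{k+1}=0\qquad(k\ge1).$$

If $p_0=0$, then $\sigma$ is a polynomial. If $p_0\ne0$, then either $\sigma$ is a polynomial or $|a_{k+1}/a_k|\to\infty$. Both are excluded. ∎

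**Proposition 3.1** *A bounded activation with $\sigma'>0$ is harmonic if and only if, after an affine change of $t$, the derivative $\sigma'$ is a multiple of $\exp(-t^2/2)$ or of $(1+t^2)^{-\kappa}\exp(\gamma\arctan t)$ with $\kappa>1/2$.*

*Proof.* Write (3) at the point $Rt$, in terms of $\sigma_R(t)=\sigma(Rt)$, and let $R\to\infty$. On each open half-line $\sigma_R$ tends boundedly to a constant, so the first two terms tend to zero as distributions. Thus $\lambda\sigma(\pm\infty)+\mu=0$, and so $\lambda=\mu=0$. Now integrate $\sigma''/\sigma'=-p/q$, with $q$ normalized to $1$ or $1+t^2$, and use the integrability of $\sigma'$. The converse follows by differentiation. ∎

**Remarks:**

(a) The sigmoids $\operatorname{erf}t$, $\arctan t$ and $t/\sqrt{1+t^2}$ are harmonic. So is the smoothed rectifier $t+\sqrt{t^2+4}$, which solves $(t^2+4)\sigma''+t\sigma'-\sigma=0$. So is the $k$-th derivative of $\exp(-t^2/2)$, which solves $\sigma''+t\sigma'+(k+1)\sigma=0$. This includes the Mexican hat wavelet.

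(b) A solution of (3) can be singular in $\mathbb C$ only at the zeros of $q$. Hence the logistic function, tanh, SiLU and softplus are not harmonic.

(c) Let $G$ be the standard normal distribution function and $g=G'$. For GELU, $\sigma=tG$, equation (3) reads $(p+\lambda t)G+((2-t^2)q+tp)g+\mu=0$. Letting $t\to\mp\infty$ gives $\mu=0$ and $p=-\lambda t$, and then $q(0)=0$. So GELU is not harmonic.

We now explain the name. Let $\sigma$ be harmonic. Write $q(t)=|\alpha t+\beta|^2$ with $\alpha,\beta\in\mathbb C$, and $p(t)=p_1t+p_0$. Let $z=(a,v,\tau)\in\mathbb R^3$ describe a dilation $a$, a translation $v$ and a gain $\exp\tau$. Put

$$\zeta(z)=(\alpha a,\ \alpha v+\beta,\ 0),\qquad \eta(z)=(p_1a,\ p_1v+p_0,\ \lambda),$$

$$Lf=D^2f(\zeta,\bar\zeta)+Df(\eta).$$

The operator $L$ is real and degenerate elliptic. The derivative of $u=at+v$ is $\alpha u+\beta$ along $\zeta$ and $p(u)$ along $\eta$. Hence, for every $t$,

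$$L\big[\exp(\tau)\,\sigma(at+v)\big]=\exp(\tau)\,(q\sigma''+p\sigma'+\lambda\sigma)(u)=-\mu\exp(\tau). \tag{4}$$

The right side does not depend on $t$. So, modulo constant vectors, the contribution of a node to the outputs is annihilated by $L$.

## 4 Dilations and Translations at Constant Output

In this section we show that harmonic nodes can be dilated and translated so as to enlarge $V(P)$ *without changing any output*. This supplies the step that is missing from the classical argument.

### 4.1 A Maximum Principle on Level Sets

**Lemma 4.1** *Let $z^0=(1,0,0)$. Let $F_1,\dots,F_n$ be $C^2$ maps from a neighborhood of $z^0$ to $\mathbb R^M$ with $LF_j=0$, and suppose $n>M$. Let $U_j(a,v)$ be real-analytic near $(1,0)$, with $U_j(1,\cdot)\not\equiv0$. Then every neighborhood of $(z^0,\dots,z^0)$ contains a point $Z=(z_1,\dots,z_n)$ such that*

$$\sum_jF_j(z_j)=\sum_jF_j(z^0)\qquad\text{and}\qquad U_j(a_j,v_j)\ne0\ \text{ for some } j.$$

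*Proof.* Put $F(Z)=\sum F_j(z_j)$. Let $X$ be the level set of $F$ through $(z^0,\dots,z^0)$ in a small open neighborhood, and suppose that every $U_j$ vanishes on $X$.

Let $k_j(Z)$ be the order of the zero of $U_j(a_j,\cdot)$ at $v_j$. It is finite and upper semicontinuous. Choose $Z^*\in X$ minimizing $\sum k_j$. Then each $k_j$ is constant on $X$ near $Z^*$. The implicit function theorem, applied to $\partial_v^{k_j-1}U_j$, gives analytic functions $h_j$ such that $v_j=h_j(a_j)$ on $X$ near $Z^*$. Define

$$\rho_j(z)=A\,(v-h_j(a))^2-(a-a_j^*)^2-(\tau-\tau_j^*)^2,\qquad \rho(Z)=\sum_j\rho_j(z_j).$$

Then

$$L\rho_j(z_j^*)=2A\,q\big(v_j^*-a_j^*h_j'(a_j^*)\big)-2|\alpha a_j^*|^2 ,$$

which is positive for large $A$ because $q>0$. Fix such an $A$. Fix a small closed ball $B$ about $Z^*$ on which all $L\rho_j>0$. On $X\cap B$ we have $\rho\le0$, with equality only at $Z^*$.

Let $Z_k$ maximize $\Psi_k=\rho-k|F-F(Z^*)|^2$ on $B$. Since $\Psi_k(Z_k)\ge0$, every limit point of $(Z_k)$ lies in $X$ and has $\rho\ge0$. So $Z_k\to Z^*$. Fix $k$ for which $Z_k$ is interior. At this point $D\Psi_k=0$ and $D^2\Psi_k\le0$.

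Since $n>M$, there is a nonzero $\xi\in\mathbb C^n$ with $\sum_j\xi_j\,DF_j(\zeta(z_j))=0$ at $Z_k$. Put $\Xi=(\xi_j\zeta(z_j))_j$ and $H=(|\xi_j|^2\eta(z_j))_j$. Then

$$0\ \ge\ D^2\Psi_k(\Xi,\bar\Xi)+D\Psi_k(H)=\sum_j|\xi_j|^2L\rho_j-2k\,|DF(\Xi)|^2-2k\Big\langle F-F(Z^*),\sum_j|\xi_j|^2LF_j\Big\rangle .$$

The last two terms vanish and the first is positive. This is a contradiction. ∎

The penalization is the usual device from the theory of viscosity solutions [4]. The surplus of nodes is used only to find $\xi$.

### 4.2 Wide Networks With Harmonic Activations

Let $\sigma$ be harmonic, and let $P$ be a point at which a set $J$ of more than $m(K-1)$ nodes is nonconstant, or is separating. Let $\mathcal N$ be an open neighborhood of $P$ on which these nodes keep that property, and put

$$\mathcal F=\{P'\in\mathcal N:\ O(P')=O(P)\}.$$

Choose $P^*\in\mathcal F$ at which $r=\dim V(P^*)$ is largest, and write $V=V(P^*)$. Choose $r-1$ nodes, called *anchors*, whose vectors form with $\mathbf 1$ a basis of $V$.

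Suppose $r<K$. The number $n$ of nodes of $J$ which are not anchors satisfies

$$n\ge m(K-1)+1-(r-1)>m(K-r).$$

We move each of these nodes by

$$\theta_j'=(a_jw_j^*,\ a_jb_j^*+v_j),\qquad c_j'=\exp(\tau_j)\,c_j^*.$$

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $F_j(z_j)=\Pi s(\theta_j')\otimes c_j'$. These maps take values in a space of dimension $M=m(K-r)$. By (4) and $\Pi\mathbf 1=0$, they satisfy $LF_j=0$.

If a small move preserves $\sum F_j$, it changes the outputs by a small element of $V\otimes\mathbb R^m$. We cancel this change with $c_0$ and the output weights of the anchors. The resulting point $P'$ lies in $\mathcal F$. Its space $V(P')$ contains $V$, so it equals $V$ by the maximality of $r$. Lemma 4.1 therefore gives the following.

> $(\ast)$ Suppose $r<K$. For each moved node let $U_j$ be an analytic function of $\theta$ such that $b\mapsto U_j(w_j^*,b)$ is not identically zero. Then there is $P'\in\mathcal F$, with the same anchor vectors, such that $V(P')=V$ and $U_j(\theta'_j)\neq0$ for some moved node $j$.

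If the nodes of $J$ are separating, take a nonzero $e\perp V$ and $U_j=W_e$. This choice is allowed by Lemma 3.1(a). But $s(\theta_j')\in V$ gives $W_e(\theta_j')=0$ for all $j$, contrary to $(\ast)$. So $r=K$, and $O$ is a submersion at $P^*$. As $\mathcal N$ can be taken arbitrarily small, we have proved our first result.

**Theorem 4.1** *Let $\sigma$ be harmonic, and let more than $m(K-1)$ nodes be separating at $P$. Then every neighborhood of $P$ contains a point $P^*$ with $O(P^*)=O(P)$ and $V(P^*)=\mathbb R^K$. Consequently $O$ maps every neighborhood of $P$ onto a neighborhood of $O(P)$. For any loss $\ell$, if $P$ is a local minimum of $E$, then $O(P)$ is a local minimum of $\ell$.*

For inputs in general position, separation is not needed.

**Theorem 4.2** *Let $\sigma$ be harmonic, let the inputs be in general position, and let $\ell$ be convex and differentiable. If $P$ is a local minimum of $E$ with more than $m(K-1)$ nonconstant nodes, then $O(P)$ minimizes $\ell$ over $\mathbb R^{K\times m}$. In particular, for scalar output and squared error, every local minimum with at least $K$ nonconstant nodes has zero error.*

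*Proof.* Take $\mathcal N$ so small that $E\ge E(P)$ on it. Then every point of $\mathcal F$ is a local minimum. Suppose that $R=\nabla\ell(O(P))\neq0$. Denote its rows by $R^i$, and let $e$ be a nonzero column of $R$. Stationarity in the output weights at $P^*$ gives $e\perp V$, so $r<K$.

By Lemma 3.1(b), for each moved node we may let $U_j$ be one of the components of $(W_e,\nabla_wW_e)$. Take $P'$ and $j$ as in $(\ast)$. Since $s(\theta_j')\in V$, we have $W_e(\theta_j')=0$. For the same reason, any small change of $c_j'$ can be cancelled by $c_0$ and the anchors, without leaving $\mathcal F$. Stationarity in $w_j$ at the resulting points gives

$$\sum_i\langle R^i,c\rangle\,\sigma'(\theta_j'\cdot\tilde x^i)\,x^i=0$$

for all $c$ near $c_j'$, and hence for all $c\in\mathbb R^m$. In particular $\nabla_wW_e(\theta_j')=0$. So $U_j(\theta_j')=0$, a contradiction. Thus $R=0$, and convexity completes the proof. ∎

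**Remarks:**

(a) Theorem 4.1 makes no further assumption on the inputs, so they may be the outputs of earlier layers. In a fully connected network of any depth with affine output layer and convex loss, a local minimum is therefore global if the last hidden layer has a harmonic activation and more than $m(K-1)$ separating nodes. Freeze the earlier layers and apply the theorem.

(b) If all labels are allowed, constant nodes cannot be counted; compare [5]. Let $m=1$, and take $w_j=0$, $b_j=b$ and $c_j>0$ for all $j$. Choose labels whose residual satisfies $\sum e_i\tilde x^i=0$ and makes $\sigma''(b)\sum e_ix^i(x^i)^T$ negative definite. Then $W_e\le0$ near $(0,b)$, and (2) shows that this point is a local minimum.

(c) For fixed $d$, the width must grow linearly with $K$. Let $m=1$ and $K>N(d+2)+1$. Near a point where $DO$ has maximal rank, the image of $O$ is a submanifold of positive codimension. Labels displaced slightly along a normal give a local minimum with positive error.

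### 4.3 All Other Activations

**Theorem 4.3** *Suppose $\sigma$ is not harmonic. Let $m=1$, $d\ge1$ and $K\ge(d^2+5d+8)/2$. There is a nonempty open set of training sets, with inputs in general position, with the following property. For every $N\ge1$, the squared error has a local minimum with positive error at which all $N$ nodes are nonconstant. For $N\ge K$ this minimum is spurious.*

*Proof.* Let $x_1$ be the first coordinate on $\mathbb R^d$. Let $\mathcal A$ be the space of functions spanned by $1$, $\sigma(x_1)$ and the components of $\tilde x\,\sigma'(x_1)$. Put

$$\mathcal C=\{(\tilde x^TA\tilde x)\,\sigma''(x_1):\ A\succeq0,\ \operatorname{tr}A=1\}.$$

Suppose $\mathcal A$ and $\mathcal C$ had a common element. Restrict it to a line parallel to the first axis on which $\tilde x^TA\tilde x\not\equiv0$. This gives (3) with $q\ge0$ and $q\not\equiv0$, so $\sigma$ is harmonic by Lemma 3.2. Hence $\mathcal A$ is disjoint from the compact convex set $\mathcal C$, and some linear functional vanishes on $\mathcal A$ and is negative on $\mathcal C$.

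The span of $\mathcal A\cup\mathcal C$ has dimension at most $(d^2+5d+8)/2$. Choose $K$ inputs on which evaluation is injective on this span. The functional then has the form $f\mapsto\sum e_if(x^i)$. At $\theta^0=(1,0,\dots,0)$ we obtain

$$\langle e,\mathbf 1\rangle=0,\qquad W_e=0,\qquad\nabla W_e=0,\qquad D^2W_e\prec0. \tag{5}$$

Also $\mathbf 1$ and $s(\theta^0)$ are linearly independent.

Take $y=s(\theta^0)+e$. The network with one node and $(c_0,c_1,\theta_1)=(0,1,\theta^0)$ is a critical point. Its Hessian form is $2|DO(\delta P)|^2-2D^2W_e(\delta\theta,\delta\theta)$, which is positive definite. By the implicit function theorem, every nearby training set has a one-node critical point with $c_1>0$, $w_1\ne0$ and $e\ne0$ at which (5) holds. We keep those training sets whose inputs are in general position.

Following [7], split this node into $N$ copies with positive output weights summing to $c_1$. Call the result $P$. For $P'$ near $P$ we have $c_j'>0$ and $W_e(\theta_j')\le0$, so

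$$\langle e,O(P')-O(P)\rangle=\sum_j c_j'W_e(\theta_j')\le0 .$$

By (2), $P$ is a local minimum. Finally, by Lemma 3.1(a) the vectors $s(w,b)$, $b\in\mathbb R$, span $\mathbb R^K$ when $w$ is separating. So zero error is attainable when $N\ge K$. ∎

**Remark:** These minima are traps for training. A local minimum of an analytic function is a stable equilibrium of its gradient flow [1]. By the Łojasiewicz inequality, all trajectories starting near enough to $P$ converge to points with error $E(P)$.

## 5 Networks With the Error Function

In this section $m=1$, the cost is the squared error, and $\sigma=G$ is the normal distribution function. This gives the same networks as $\operatorname{erf}$, after a linear change of the weights. We write $s^{(k)}=\partial_b^ks$ and $s'=\partial_b s$. Since $G''(t)=-tG'(t)$,

$$\partial_b^2W_e=-\theta\cdot\nabla W_e. \tag{6}$$

### 5.1 Almost Every Training Set

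**Theorem 5.1** *Let $d,N,K\ge1$. For Lebesgue almost every training set the following holds. At every local minimum with positive error, all nodes are nonconstant, all $c_1,\dots,c_N$ are nonzero, and the $2N+1$ vectors*

$$\mathbf 1,\qquad s(\theta_j),\qquad s'(\theta_j)\qquad(1\le j\le N)$$

*are linearly independent and orthogonal to the residual. Consequently, if $K\le2N+1$, then for almost every training set every local minimum has zero error.*

The idea is to differentiate the stationarity conditions with respect to the data, as in Terracini's lemma. This shows that each derivative of $W_e$ which vanishes to second order at a node yields a direction in which that node can move at no cost. Such moves in turn force further derivatives to vanish.

*Proof.* We consider only inputs satisfying the hypothesis of Lemma A.1, which excludes a null set. Write $W=W_e$.

At a local minimum with $e\ne0$, no $c_j$ with $j\ge1$ is zero. Otherwise $\theta_j$ could be moved freely through local minima. Then (1) would make $W$ vanish on an open set, contrary to Lemma 3.1(b). Hence

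$$\langle e,\mathbf 1\rangle=0,\qquad W(\theta_j)=0,\qquad\nabla W(\theta_j)=0\quad\text{for all } j. \tag{7}$$

This gives the orthogonality. It remains to prove that the nodes are nonconstant and the vectors independent.

**Step I: an analytic family of minima.** Consider the pairs $(\Theta,P)$, in a given ball, for which $P$ is a local minimum with positive error that violates the conclusion. This set is definable in the o-minimal structure $\mathbb R_{\rm an}$. If the theorem fails, then for some ball its projection to $\Theta$ has positive measure. By definable choice and analytic cell decomposition [20], there is then an open ball $\Omega$ of training sets and an analytic map $\Theta\mapsto P(\Theta)$ selecting such minima. Let $e(\Theta)$ be the residual.

Choose $\Theta^0\in\Omega$ at which $\partial e/\partial y$ has maximal rank, and at which each of the countably many analytic functions

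$$e_i(\Theta),\qquad w_j(\Theta),\qquad(\nabla\partial_b^kW)(\theta_j(\Theta)) \tag{8}$$

vanishes only if it vanishes identically. Almost every point of $\Omega$ will do. From now on all quantities are taken at $\Theta^0$, and $V=V(P(\Theta^0))$.

**Step II: varying the data.** For a function $f$ on $\mathbb R^d$ write $[f]=(f(x^i))_i$. Let $\mathcal T$ be the vector space of smooth $f$ such that

$$\sum_i\delta e_i\,f(x^i)+\sum_ie_i\,\nabla f(x^i)\cdot\delta x^i=0 \tag{9}$$

for every first-order variation $(\delta x,\delta y)$ of the training set, where $\delta e$ is the induced variation of $e$. Differentiating identities on $\Omega$ shows that $\mathcal T$ contains the following functions.

1. The constants, by (7).
2. The function $G^{(k)}(\theta_j\cdot\tilde x)$, provided $\nabla\partial_b^lW(\theta_j)=0$ for $0\le l\le k$. Indeed, $\partial_b^kW(\theta_j)$ then vanishes on $\Omega$, by (7) if $k=0$ and by (8) if $k\ge1$. Its derivative is the left side of (9) plus $\nabla\partial_b^kW(\theta_j)\cdot\delta\theta_j=0$. The case $k=0$ applies to every node.
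3. All linear functions, provided some node is constant. Such a node is constant throughout $\Omega$, and then (7) gives $\sum e_ix^i=0$ on $\Omega$.

We claim that the range of $\partial e/\partial y$ is $V^\perp$. It is contained in $V^\perp$ by items 1 and 2. For the reverse inclusion, fix the inputs. By the constant rank theorem, the labels near $y^0$ with residual $e(\Theta^0)$ form a connected manifold with tangent space $\ker\partial e/\partial y$. Along this manifold $W$ is fixed and the nodes remain at its critical points. By Lemma A.1 the nonconstant nodes do not move, and the constant nodes remain constant. So $y-e\in V$ along the manifold. Thus $\ker\partial e/\partial y\subset V$, and the claim follows by counting dimensions.

Taking $\delta x=0$ in (9), we conclude that $[f]\in V$ for every $f\in\mathcal T$.

Next suppose $f\in\mathcal T$ and $[f]=0$. Then (9) gives $\nabla f(x^i)=0$ whenever $e_i\ne0$. If $e_i=0$, then $e_i$ vanishes on $\Omega$, and the claim shows that the $i$-th coordinate vector lies in $V$. Hence $[\partial_uf]\in V$ for every direction $u\in\mathbb R^d$.

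Apply this to the difference of $f$ and a combination of nodes. With sums taken over nonconstant nodes, we obtain

$$f\in\mathcal T,\quad[f]=\gamma_0\mathbf 1+\sum_j\gamma_js(\theta_j)\quad\Longrightarrow\quad[\partial_uf]-\sum_j\gamma_j(w_j\cdot u)\,s'(\theta_j)\in V. \tag{10}$$

**Step III: the vectors $s'(\theta_j)$ of the nonconstant nodes are independent modulo $V$.** Suppose not. Number the nodes so that node 1 is nonconstant and $s'(\theta_1)\in V_1$, where

$$V_1=V+\operatorname{span}\{s'(\theta_j):\ j\ne1,\ w_j\neq 0\}.$$

We prove by induction that $\nabla\partial_b^nW(\theta_1)=0$ for all $n$. The case $n=0$ is (7). Let $n\ge1$, and assume the statement for all smaller indices.

By Step II, $s^{(k)}(\theta_1)\in V$ for $k<n$. Moreover $s^{(n)}(\theta_1)\in V_1$. For $n=1$ this is our supposition. For $n\ge2$ it follows from (10) with $f=G^{(n-1)}(\theta_1\cdot\tilde x)$ and $u=w_1$. Choose numbers $\xi_j$, zero for constant nodes, with

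$$c_1s^{(n)}(\theta_1)+\sum_{j\ne1}\xi_jc_j\,s'(\theta_j)\in V. \tag{11}$$

Define polynomials $h_k=h_k(\beta,\tau)$ by $\exp(\beta\varepsilon+\tau\varepsilon^2/2)=\sum h_k\varepsilon^k$. The function $G(t/\sqrt{1+T})$ solves the heat equation $\partial_T=\frac12\partial_t^2$. Therefore $G\big((t+\beta\varepsilon)/\sqrt{1+\tau\varepsilon^2}\big)$ has the Taylor expansion $\sum h_k\varepsilon^kG^{(k)}(t)$.

Let $\mathbf b=(0,\dots,0,1)$ be the bias direction. For $\beta,\tau\in\mathbb R$, $\eta\in\mathbb R^{d+1}$ and small $\varepsilon>0$, put

$$\theta_1(\varepsilon)=\frac{\theta_1+\varepsilon^n\eta+\varepsilon\beta\mathbf b}{\sqrt{1+\tau\varepsilon^2}},\qquad\theta_j(\varepsilon)=\theta_j+\varepsilon^nh_n\xi_j\mathbf b\quad(j\ne1).$$

Then, to any finite order in $\varepsilon$,

$$s(\theta_1(\varepsilon))=\sum_kh_k\varepsilon^k\,s^{(k)}(\theta_1+\varepsilon^n\eta). \tag{12}$$

The projections on $V$ of $\mathbf 1$ and of the perturbed node vectors still span $V$. So we can choose output weights $c_j(\varepsilon)=c_j+\mathcal O(\varepsilon)$ which leave the $V$-component of the output unchanged. Let $\Pi$ be the projection onto $V^\perp$. Each $\Pi s(\theta_j(\varepsilon))$ is $\mathcal O(\varepsilon^n)$, and (11) and (12) show that the output changes by

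$$\Delta=\varepsilon^nc_1\,\Pi Ds(\theta_1)\eta+\mathcal O(\varepsilon^{n+1}). \tag{13}$$

Next, $\langle e,\Delta\rangle=\sum_j c_j(\varepsilon)W(\theta_j(\varepsilon))$. By (6) and (7), the terms with $j\ne1$ are $\mathcal O(\varepsilon^{3n})$, hence $\mathcal O(\varepsilon^{2n+1})$. Write $W_k=\partial_b^kW(\theta_1)$. By (12) and the induction hypothesis,

$$W(\theta_1(\varepsilon))=\sum_{k=1}^{2n}h_kW_k\varepsilon^k+\varepsilon^{2n}\Big(h_n\,\eta\cdot\nabla\partial_b^nW(\theta_1)+\tfrac12D^2W(\theta_1)(\eta,\eta)\Big)+\mathcal O(\varepsilon^{2n+1}). \tag{14}$$

First take $\eta=0$. Suppose that $\nu\le2n$ is the least index with $W_\nu\ne0$. By (2), (13) and (14), the cost changes by $-2c_1h_\nu W_\nu\varepsilon^\nu+\mathcal O(\varepsilon^{\nu+1})$. But $h_\nu(\beta,-1)$ is a multiple of the Hermite polynomial of degree $\nu\ge1$ in $\beta$, and takes both signs. This contradicts minimality. So $W_k=0$ for $k\le2n$.

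Now take $\beta=1$ and $\tau=0$, so that $h_n=1/n!$. Dividing (2) by $\varepsilon^{2n}$ and letting $\varepsilon\to0$ gives, for every $\eta$,

$$c_1^2\,|\Pi Ds(\theta_1)\eta|^2-c_1D^2W(\theta_1)(\eta,\eta)-\frac{2c_1}{n!}\,\eta\cdot\nabla\partial_b^nW(\theta_1)\ \ge\ 0 .$$

The term linear in $\eta$ must vanish. This completes the induction.

By analyticity, $W$ and $\nabla W$ vanish on the whole line $\theta_1+\mathbb R\mathbf b$. This contradicts Lemma 3.1(b).

**Step IV: conclusion.** Apply (10) with $f=0$. By Step III, any relation $\gamma_0\mathbf 1+\sum\gamma_js(\theta_j)=0$ among nonconstant nodes has $\gamma_j(w_j\cdot u)=0$ for all $u$. So the relation is trivial.

If some node were constant, every linear $f$ would lie in $\mathcal T$, and $[\partial_uf]$ would be a multiple of $\mathbf 1$. Then (10) and Step III would give $[f]=\gamma_0\mathbf 1$. So all inputs would coincide. This is impossible, since $e\ne0$ and $\langle e,\mathbf 1\rangle=0$ force $K\ge2$.

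Thus all nodes are nonconstant and the $2N+1$ vectors are independent, contrary to the choice of $P(\Theta^0)$. This proves the first assertion. Since these vectors are orthogonal to $e\neq 0$, a local minimum with positive error requires $K\ge2N+2$. ∎

**Remark:** The first assertion holds at every width. For almost every training set, a local minimum with positive error has no duplicated, constant or idle node. For a non-harmonic activation, Theorem 4.3 gives local minima in which all nodes are duplicates.

### 5.2 The Exact Threshold for SISO Networks

We return to the single-input-single-output (SISO) networks of [15].

**Theorem 5.2** *Let $d=1$ and $N\ge1$. If $K\le2N+2$, then for almost every training set every local minimum has zero error. If $K\ge2N+3$, there is a nonempty open set of training sets having a strict local minimum with positive error.*

*Proof.* The second statement is proved in Appendix B. For the first, take a local minimum with $e\ne0$ satisfying the conclusion of Theorem 5.1. Since $G(-t)=1-G(t)$, we may assume that all $w_j>0$. Put

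$$u(\beta,T)=\sum_ie_i\,G\big((x^i-\beta)/\sqrt T\big).$$

This solves the heat equation with initial value $\sum_{x^i>\beta}e_i$. The initial value is a step function which vanishes outside the span of the inputs, so it has at most $K-2$ sign changes. The nodes give $N$ distinct points $(\beta,T)=(-b_j/w_j,\,w_j^{-2})$. By (6) and (7), $u(\cdot,T)$ has a zero of multiplicity at least three at each of them.

We use the extended total positivity of the Gaussian kernel [9, Ch. 5]. If a bounded piecewise continuous function, not almost everywhere zero, has $S$ sign changes, then its convolution with a Gaussian has at most $S$ real zeros, counted with multiplicity.

Let $T_1<\dots<T_l$ be the times of the nodes, with $n_k$ nodes at $T_k$. Let $Z_k$ be the number of zeros of $u(\cdot,T_k)$ with multiplicity, and $S_k$ its number of sign changes. Then

$$K-2\ge Z_1,\qquad Z_k\ge S_k+2n_k,\qquad S_k\ge Z_{k+1},\qquad Z_l\ge3n_l .$$

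Hence $K-2\ge2(N-n_l)+3n_l\ge2N+1$. ∎

## 6 Conclusions and Discussion

For approximation, the choice of sigmoid matters little, and [15] uses the logistic function mainly for convenience. For training, the choice matters a great deal. Within our class of activations, and for inputs in general position, Theorems 4.2 and 4.3 show that enough nonconstant nodes exclude spurious minima exactly when the activation is harmonic. The error function and the logistic function have nearly the same graph, yet they fall on opposite sides. For the error function, Theorem 5.1 recovers the classical assertion for almost all data, with half as many nodes. It also supplies, for one hidden layer, a set of hypotheses of the kind asked for in [5].

These are statements about local minima, not about the convergence of backpropagation. They do not assert that a minimum exists. They also do not exclude saddle points, or trajectories along which the weights diverge. Minima at infinity do occur for sigmoidal networks [16].

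Two questions remain open. We do not know whether constant nodes can be excluded for almost all data with every harmonic activation. Our proof uses both the heat equation and the exponential form of the Gaussian. We also do not know the exact threshold for the error function when $d>1$. Remark (c) of Section 4.2 and Theorem 5.1 place it between about $K/(d+2)$ and $K/2$ nodes.

## Appendix

## A Critical Points of the Transform

**Lemma A.1** *Let $\sigma=G$, and let the inputs be in general position. Suppose that, for every set $J$ of $d+2$ indices, the coefficients of the affine dependence $\sum_J\omega_i\tilde x^i=0$ satisfy $\sum_J\epsilon_i\omega_i\ne0$ for every nonconstant $\epsilon\in\{0,1,-1\}^J$. Then, for every $e\ne0$, each critical point of $W_e$ with $w\ne0$ is isolated.*

The hypothesis holds for almost all inputs. Indeed, the $\omega_i$ can be taken to be determinants, and every vector with nonzero entries and sum zero occurs as a dependence. So each excluded condition is a nontrivial polynomial equation.

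We use the following theorem.

**Theorem A.1 (Ax [2])** *Let $f_1,\dots,f_\rho$, with $\rho\ge1$, be analytic functions on an interval which are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_\rho,\exp f_1,\dots,\exp f_\rho)$ has transcendence degree at least $\rho+1$ over $\mathbb C$.*

*Proof of Lemma A.1.* Otherwise the analytic set of critical points contains a nonconstant analytic arc $\theta$ on which $w\ne0$. Let $S$ be the support of $e$. For $i\in S$ consider the functions $t_i=\theta\cdot\tilde x^i$ and $\psi_i=\exp(-t_i^2/2)$ along the arc. They satisfy

$$\sum_{i\in S}e_i\psi_i\,\tilde x^i=0. \tag{15}$$

By general position $|S|\ge d+2$, so some $t_i$ is nonconstant. Let $Y$ be the $\mathbb Q$-span of the $t_i^2$ modulo constants, and let $\rho=\dim Y\ge1$. By Theorem A.1,

$$\operatorname{trdeg}\mathbb C(\theta,\psi)\ge\rho+1. \tag{16}$$

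We bound the contribution of $\psi$ with a valuation, as is customary in tropical geometry [11]. Let $k=\operatorname{trdeg}\mathbb C(\psi)$. Choose a transcendence basis among the $\psi_i$, and assign its members real values that are linearly independent over $\mathbb Q$. This defines a real valuation, trivial on $\mathbb C$, which we extend to a valuation $\operatorname{val}$ of the finite extension $\mathbb C(\psi)$.

The least value of $\operatorname{val}\psi_i$ is attained by at least $d+2$ indices. Otherwise some affine function vanishes at all but exactly one of the corresponding inputs. Applying it to (15) gives a vanishing sum with a single term of least value, which is impossible. Let $J$ consist of $d+2$ such indices. Let $Y_0\subset Y$ be spanned by the differences $t_i^2-t_j^2$ with $i,j\in J$, and put $\rho_0=\dim Y_0$.

If $\sum n_it_i^2$ is constant, with integers $n_i$, then so is $\prod\psi_i^{n_i}$. Hence $t_i^2\mapsto\operatorname{val}\psi_i$ defines a $\mathbb Q$-linear map on $Y$. It vanishes on $Y_0$ and has rank at least $k$. Thus

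$$k\le\rho-\rho_0 .$$

Let $\mathbb K$ be the field generated over $\mathbb C$ by the differences $t_i^2-t_j^2$, $i,j\in J$. Its transcendence degree is at most $\rho_0$. Fix $j\in J$ and put $T=t_j^2$, so that $t_i^2=T+C_i$ with $C_i\in\mathbb K$ for $i\in J$.

Suppose $T$ is transcendental over $\mathbb K$. Square roots of the distinct primes $T+C$ of $\mathbb K[T]$ are linearly independent over $\mathbb K(T)$. The relation $\sum_J\omega_it_i=0$ then gives $\sum\pm\omega_i=0$ over each class of indices with equal $C_i$. By hypothesis there is only one class, and the signs agree. So the $t_i$, $i\in J$, are all equal. This gives $w=0$, a contradiction.

Hence $T$ is algebraic over $\mathbb K$. So are all $t_i$ with $i\in J$, and so are the components of $\theta$, which are linear combinations of them. Therefore $\operatorname{trdeg}\mathbb C(\theta,\psi)\le\rho_0+k\le\rho$, contrary to (16). ∎

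## B Local Minima With $2N+3$ Samples

Here $d=1$ and $\sigma=G$. We use Finsler's lemma [8]: if a quadratic form $Q$ is negative definite on the kernel of a linear map $D$, then $|D\,\cdot\,|^2-\delta Q$ is positive definite for all small $\delta>0$. The Hessian of $E$ is $2(|DO\,\cdot\,|^2-Q)$, where $Q=\langle e,D^2O\rangle$.

We prove the following by induction on $N\ge0$. *There is a training set with $2N+3$ distinct inputs, a critical point with positive definite Hessian, and an index $i$ with $e_i\neq0$, such that*

$$0<\varrho<\tfrac12,\qquad\text{where }\varrho=-A/e_i,\quad A=\sum_{x^k>x^i}e_k .$$

For $N=0$, take three increasing inputs, labels $(-2,3,-1)$, $c_0=0$ and $i=2$. Then $\varrho=1/3$.

For the inductive step we replace $x^i$ by three nearby inputs and add a steep node. Direct differentiation shows that

$$\frac{(G/g)''}{(1/g)''}=G+\frac{t\,g}{1+t^2}.$$

This function has derivative $2g/(1+t^2)^2>0$, and it increases from $0$ to $1/2$ on $(-\infty,0]$. It therefore takes the value $\varrho$ at some $t^*<0$. Let $\Delta_h^2$ be the central second difference with step $h$. For small $h$ there is $t=t(h)\to t^*$ with $\Delta_h^2(G/g)(t)=\varrho\,\Delta_h^2(1/g)(t)$.

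Put $t_k=t+kh$ for $k=-1,0,1$, and

$$\kappa=\frac{e_i}{\Delta_h^2(1/g)(t)},\qquad(e'_{-1},e'_0,e'_1)=\kappa\Big(\frac1{g(t_{-1})},\ \frac{-2}{g(t_0)},\ \frac1{g(t_1)}\Big).$$

Then

$$\sum e_k'=e_i,\qquad\sum e'_kG(t_k)=-A,\qquad\sum e'_kg(t_k)=\sum e'_kt_kg(t_k)=0. \tag{17}$$

Fix $h$ so small that $2h<|t|$ and $0<-A/e_1'<1/2$. This is possible because $e_1'/e_i\to+\infty$ as $h\to0$.

Consider first a limiting model, in which the sample $x^i$ is repeated three times. A new node with weights $(c,a,b)$ adds $0$ to the outputs left of $x^i$, adds $c$ to those right of $x^i$, and adds $cG(at_k+b)$ to the three copies. Let $e'$ equal $e$ at the other samples and $e'_k$ at the copies. By (17), $e'$ is orthogonal to the range of the Jacobian at $(a,b)=(1,0)$, for every $c\ne0$.

Write a variation as $(\delta P,\alpha,\beta,\gamma)$, where $\delta P$ refers to the old weights and $(\alpha,\beta,\gamma)=(\delta c,\ c\,\delta b,\ c\,\delta a)$. In these coordinates the kernel of the Jacobian does not depend on $c$. On that kernel, the function $\alpha G(r)+(\beta+\gamma r)g(r)$ takes equal values at $r=t_{-1},t_0,t_1$. By Rolle's theorem, the polynomial $\alpha+\gamma-\beta r-\gamma r^2$ has zeros $r_1\in(t_{-1},t_0)$ and $r_2\in(t_0,t_1)$.

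If $\gamma=0$, it follows that $\alpha=\beta=0$, and then $\delta P$ lies in the kernel of the old Jacobian. So $(\alpha,\beta)$ is determined linearly by $\gamma$. If $\gamma\ne0$, then $\beta=-\gamma(r_1+r_2)$ with $|r_1+r_2-2t|<h$. By (17) and $G''(r)=-rg(r)$, the new quadratic form on the kernel is

$$Q_{\rm old}(\delta P)-\frac\kappa c\,\Delta_h^2\big[r(\beta+\gamma r)^2\big](t)=Q_{\rm old}(\delta P)-\frac{\kappa h^2}{c}\big(6t-4(r_1+r_2)\big)\gamma^2 .$$

The coefficient of $\gamma^2$ is nonzero, because $2h<|t|$. The form $Q_{\rm old}$ is negative definite on the part of the kernel where $\gamma=0$, by the induction hypothesis. Choose $c$ small and of the appropriate sign. By Finsler's lemma the new form is then negative definite on the whole kernel.

Take as labels the outputs plus $\delta e'$. By Finsler's lemma again, for small $\delta>0$ the limiting model has a critical point with positive definite Hessian.

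Finally, use the inputs $x^i+\varepsilon t_k$ and the node $cG(a(x-x^i)/\varepsilon+b)$. As $\varepsilon\to0$, the outputs converge to those of the limiting model in $C^2$ near the chosen weights. So the nondegenerate minimum persists. The required inequality holds at the rightmost new input, since $0<-A/e'_1<1/2$. This completes the induction.

For $K>2N+3$, add samples that the network fits exactly. The point remains critical and the Hessian does not decrease. By the implicit function theorem, the strict local minimum persists, with positive error, on an open set of training sets. This proves the second statement of Theorem 5.2. ∎
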